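\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\Ren}{\mathbb{R}^n}
\newcommand{\eqdef}{\stackrel{\rm def}{=}}
\newcommand{\flow}{f_{\rm low}}
\newcommand{\Tay}{T_{f,p}}
\newcommand{\Tbar}{\overline{T_{f,p}}}
\newcommand{\klin}{\kappa_{\rm lin}}
\newcommand{\kdec}{\kappa_{\rm dec}}
\newcommand{\kstep}{\kappa_{\rm step}}

\title{A Short Proof of Global Rates for Regularization Methods\\
with Secant Derivative Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short and self-contained proof is given of the complexity theorem of Cartis,
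Jerad and Welzel (arXiv:2509.07580) for objective-function-free regularization
with a lazy, finite-difference or secant approximation of the $p$th derivative.
The earlier proof controls the step through the gradient and the negative
curvature. We control it through the gap between the objective and its lower
bound, which reduces the analysis to bounding one scalar sequence. We obtain the
rates $\mathcal{O}(k^{-p/(p+1)})$ for the gradient and
$\mathcal{O}(k^{-(p-1)/(p+1)})$ for the negative curvature, for every $p\ge2$, at
a common iterate and with explicit constants. Two hypotheses of the original
theorem are not needed.
\end{abstract}

\section{Introduction}

We are concerned with the possibly nonconvex problem
\begin{equation}\label{problem}
  \min_{x\in\Ren} f(x),
\end{equation}
where $f$ is bounded below and has a Lipschitz continuous derivative of order
$p\ge2$. Methods that minimize a regularized Taylor model of degree $p$ reduce the
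gradient norm below $\epsilon$ in $\mathcal{O}(\epsilon^{-(p+1)/p})$ iterations
\cite{NP06,BGMST17,CGT22}, and this order cannot be improved \cite{CDHS20}.

Because the $p$th derivative is expensive, several ways of avoiding it have been
studied. It can be reused over a block of iterations \cite{DCJ23}, rebuilt by
finite differences \cite{DG25,K26}, or corrected by secant updates \cite{WH24}.
Other work removes the evaluation of $f$ itself. The objective-function-free
(OFFO) method of Gratton, Jerad and Toint \cite{GJT23} accepts every step and
increases its regularization parameter according to the step length, following
the first-order scheme of \cite{WWB18}. It was extended to stochastic derivatives
in \cite{GJT25}. Marumo and Takeda \cite{MT26} avoid acceptance tests in another
way, by raising the power of the regularization term.

Cartis, Jerad and Welzel \cite{CJW} combined the OFFO update with approximations
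of the $p$th derivative in a framework called \texttt{ARp-approx}. Their main
result \cite[Theorem~3.1]{CJW} states that the gradients $g_j$ and the negative
curvatures $\beta_j$ at the iterates satisfy
\begin{equation}\label{rates}
  \min_{1\le j\le k+1}\|g_j\| = \mathcal{O}\big((k+1)^{-\frac{p}{p+1}}\big),
  \qquad
  \min_{1\le j\le k+1}\beta_j = \mathcal{O}\big((k+1)^{-\frac{p-1}{p+1}}\big).
\end{equation}
The difficulty is to bound the regularization parameter $\sigma_k$ in terms of the
problem data. While $\sigma_k$ is too small, a very long step may be accepted, and
it can inflate both $f$ and $\sigma_k$.

In \cite{CJW}, a bound on polynomial roots relates the step to the gradient and to
the negative curvature of the model. Weighted sums of these two quantities are
then bounded in terms of $\log\sigma_k$, and the resulting inequality for
$\sigma_k$ is solved with the Lambert function. This takes seven lemmas beyond the
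tensor error bound, together with several results imported from \cite{GJT25},
including the gradient rate. We know of no other proof of \eqref{rates} for this
framework. The closest analysis that avoids logarithms is that of \cite{GJT23}. It
also passes through a root bound and a gradient estimate, and it requires exact
derivatives and a uniform lower bound on the Hessian, neither of which is
available here.

Our proof rests on one observation: since $f$ is bounded below, its Taylor model
cannot predict an arbitrarily large decrease (Lemma~\ref{lem-decrease}). Writing
$s_j$ for the steps, we follow the single sequence
$U_k = 1+f(x_0)-\flow+\sum_{j<k}\|s_j\|^{p+1}$ and argue as follows.
\begin{itemize}
  \item Summing the usual descent inequality shows that $\sigma_k$ and
  $f(x_k)-\flow$ are at most a constant times $U_k$.
  \item The observation then shows that one step multiplies $U_k$ by at most a
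  constant.
  \item The update rule reads $\sigma_{k+1}-\sigma_k=\sigma_k(U_{k+1}-U_k)$, so
  $\sigma_k$ would grow faster than linearly in $U_k$ if $U_k$ became large. Hence
  $U_k$ is bounded, and \eqref{rates} follows by averaging.
\end{itemize}
The gradient and the curvature are needed only in the final averaging, and the
only outside result used is Taylor's theorem. The proof also yields more than
\eqref{rates}: both bounds hold at the same iterate, and no assumption on the
derivatives of orders $3$ to $p-1$ is made.

Several ingredients come from earlier work, although we prove all of them.
Lemma~\ref{lem-tensor} is a summed form of \cite[Lemma~2.1]{CJW} and uses the same
recursion. Lemma~\ref{lem-onestep} adapts standard estimates \cite{BGMST17,CGT22},
and the descent inequality is summed from the first iteration as in
\cite{GJT25,CJW}. Splitting the run where $\sigma_k$ crosses a threshold is taken
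from \cite{WWB18,GJT23}. Lemma~\ref{lem-decrease} is a relative of the classical
inequality $\|\nabla f\|^2\le 2L(f-\flow)$ for an $L$-Lipschitz gradient (compare
\cite{G63}), and the benefit of a regularizer whose order exceeds that of the
model error is the theme of \cite{MT26}. What we add is the use of
Lemma~\ref{lem-decrease} to bound the step, and the resulting reduction to $U_k$.

\paragraph*{Concepts and notation}
Vectors carry the Euclidean norm. For a $p$-linear form $T$, we write
$T[s]^p=T[s,\dots,s]$, and $\|T\|$ is the maximum of $|T[v_1,\dots,v_p]|$ over unit
vectors $v_1,\dots,v_p$. The smallest eigenvalue of a symmetric matrix is denoted
by $\lambda_{\min}$. At an iterate $x_k$ we set
\[
  g_k\eqdef\nabla_x^1 f(x_k),\qquad
  \beta_k\eqdef\max\big[0,-\lambda_{\min}(\nabla_x^2 f(x_k))\big].
\]

Section~\ref{sec-framework} recalls the algorithm and bounds its tensor errors.
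Section~\ref{sec-analysis} proves the complexity theorem.
Section~\ref{sec-scope} discusses the scope of the proof, and
Section~\ref{sec-conclusion} concludes.

\section{The Regularization Framework with Inexact $p$th-order Tensor}
\label{sec-framework}

We first state the method of \cite{CJW} and then derive the one property of its
tensor approximations that the analysis requires.

\subsection{Algorithmic description}

\begin{assumption}\label{as-smooth}
The function $f$ belongs to $C^p(\Ren)$ for some $p\ge2$.
\end{assumption}

The Taylor polynomial of degree $p$ is
$\Tay(x,s)\eqdef f(x)+\sum_{i=1}^p\frac{1}{i!}\nabla_x^i f(x)[s]^i$. At iteration
$k$, its last derivative is replaced by a tensor $T_k$, giving\footnote{Equation
(2.2) of \cite{CJW} prints $(p+1)!$ under $T_k[s]^p$. The proofs there use $p!$, as
we do. Likewise, we read the argument $(s_k,s_k)$ in its equation (2.7) as
$(x_k,s_k)$.}
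\begin{equation}\label{inexact-taylor}
  \Tbar(x_k,s)\eqdef f(x_k)+\sum_{i=1}^{p-1}\frac{1}{i!}\nabla_x^i f(x_k)[s]^i
  +\frac{1}{p!}T_k[s]^p
\end{equation}
and the model
\begin{equation}\label{model}
  m_k(s)\eqdef\Tbar(x_k,s)+\frac{\sigma_k}{(p+1)!}\|s\|^{p+1}.
\end{equation}
The method is Algorithm~\ref{algo}. We omit its stopping test, which only truncates
the sequence of iterates. A step satisfying \eqref{step0}--\eqref{step2} always
exists, since any global minimizer of $m_k$ qualifies.

\begin{algorithm}[ht]
\caption{\texttt{ARp-approx} \cite{CJW}}\label{algo}
\begin{algorithmic}[1]
\Require $x_0\in\Ren$, $\sigma_0>0$, $\theta_1,\theta_2>1$ and an integer $m\ge1$.
By convention, $\|s_j\|=1$ for $j<0$.
\For{$k=0,1,2,\dots$}
\State Evaluate $\nabla_x^i f(x_k)$ for $1\le i\le p-1$, and choose $T_k$
satisfying Condition~\ref{cond}.
\State Find $s_k$ with
\begin{align}
  m_k(s_k)&\le m_k(0),\label{step0}\\
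  \|\nabla_s^1\Tbar(x_k,s_k)\|&\le\frac{\theta_1\sigma_k}{p!}\|s_k\|^p,
  \label{step1}\\
  -\lambda_{\min}\big(\nabla_s^2\Tbar(x_k,s_k)\big)
  &\le\frac{\theta_2\sigma_k}{(p-1)!}\|s_k\|^{p-1}.\label{step2}
\end{align}
\State Set $x_{k+1}=x_k+s_k$ and
\begin{equation}\label{update}
  \sigma_{k+1}=\sigma_k+\sigma_k\|s_k\|^{p+1}.
\end{equation}
\EndFor
\end{algorithmic}
\end{algorithm}

The tensor is refreshed every $m$ iterations. In between, its quality is measured
against the average $\widetilde T_k\eqdef\int_0^1\nabla_x^p f(x_k+ts_k)\,dt$, which
satisfies the secant equation
$\widetilde T_k[s_k]=\nabla_x^{p-1}f(x_{k+1})-\nabla_x^{p-1}f(x_k)$.

\begin{condition}\label{cond}
There are constants $\kappa_A\ge0$ and $\kappa_C\ge1$ such that
\begin{align}
  \|T_k-\nabla_x^p f(x_k)\|&\le\kappa_A\sum_{i=1}^m\|s_{k-i}\|
  &&\text{if } k\bmod m=0,\label{restart}\\
  \|T_k-\widetilde T_{k-1}\|&\le\kappa_C\|T_{k-1}-\widetilde T_{k-1}\|
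  &&\text{otherwise.}\label{secant}
\end{align}
\end{condition}

In \cite{CJW}, the left-hand side of \eqref{restart} must also be bounded by a
constant $\kappa_B$. We do not use this requirement.

\subsection{A cumulative tensor error bound}

Our remaining assumptions on the objective are the following.

\begin{assumption}\label{as-low}
For some $\flow\in\mathbb{R}$, we have $f\ge\flow$ on $\Ren$.
\end{assumption}

\begin{assumption}\label{as-lip}
For some $L_p\ge1$ and all $x,y\in\Ren$,
$\|\nabla_x^p f(x)-\nabla_x^p f(y)\|\le L_p\|x-y\|$.
\end{assumption}

\begin{assumption}\label{as-bounded}
When $p\ge3$, there is a constant $\kappa_p$ with $\|\nabla_x^p f\|\le\kappa_p$ on
$\Ren$.
\end{assumption}

Assumptions~\ref{as-smooth}--\ref{as-bounded} are Assumptions 1, 2, 3 and 5 of
\cite{CJW}. Assumption~4 of that paper, a lower bound on $\nabla_x^i f(x)[d]^i$ for
$3\le i\le p-1$ and $\|d\|\le1$, is dropped. Taking $L_p\ge1$ and $\kappa_C\ge1$
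loses no generality, as both constants may be increased.

Throughout the analysis we write
\[
  r_k\eqdef\|s_k\|,\qquad e_k\eqdef\|T_k-\nabla_x^p f(x_k)\|,\qquad
  \rho_k\eqdef\max[r_k,e_k],\qquad \Delta_k\eqdef f(x_k)-\flow,
\]
and
\begin{equation}\label{Udef}
  U_k\eqdef 1+\Delta_0+\sum_{j=0}^{k-1}r_j^{p+1}.
\end{equation}
Both $\sigma_k$ and $U_k$ are nondecreasing, and $U_k\ge1$.

\begin{lemma}\label{lem-tensor}
Let Assumptions~\ref{as-smooth}--\ref{as-lip} hold. Then, for all $k\ge0$,
\begin{equation}\label{cumulative}
  \sum_{j=0}^k e_j^{p+1}\le\kappa_D U_k,\qquad\text{where }\quad
  \kappa_D\eqdef 2m\big[m\kappa_C^{m-1}(\kappa_A+L_p)\big]^{p+1}.
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $j\bmod m\ne0$. By Assumption~\ref{as-lip}, $\widetilde T_{j-1}$ is
within $L_pr_{j-1}/2$ of both $\nabla_x^p f(x_{j-1})$ and $\nabla_x^p f(x_j)$. Hence
\eqref{secant} gives
\[
  e_j\le\kappa_C\big(e_{j-1}+\tfrac12L_pr_{j-1}\big)+\tfrac12L_pr_{j-1}
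  \le\kappa_C(e_{j-1}+L_pr_{j-1}).
\]
For any $j\ge0$, we apply this recursion back to $j_0=j-(j\bmod m)$ and use
\eqref{restart} at $j_0$:
\[
  e_j\le\kappa_C^{m-1}\Big(\kappa_A\sum_{i=j_0-m}^{j_0-1}r_i
  +L_p\sum_{i=j_0}^{j-1}r_i\Big)
  \le m\kappa_C^{m-1}(\kappa_A+L_p)\max_{j-2m<i<j}r_i .
\]
Each index $i\ge0$ lies in fewer than $2m$ of the windows $j-2m<i<j$. Fewer than
$2m$ windows contain a negative index, for which $r_i=1$. Therefore
$\sum_{j=0}^k\max_{j-2m<i<j}r_i^{p+1}\le 2mU_k$, and \eqref{cumulative} follows.
\end{proof}

\section{Complexity Analysis of \texttt{ARp-approx}}\label{sec-analysis}

We use Taylor's theorem in the following standard form (see, for instance,
\cite[Appendix~A.8]{CGT22}). Under Assumptions~\ref{as-smooth} and~\ref{as-lip},
for all $x,s\in\Ren$,
\begin{equation}\label{taylor}
  \|\nabla_x^i f(x+s)-\nabla_s^i\Tay(x,s)\|\le\frac{L_p}{(p+1-i)!}\|s\|^{p+1-i},
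  \qquad i=0,1,2,
\end{equation}
where $i=0$ refers to function values. The first lemma transfers the three step
conditions from the model to $f$.

\begin{lemma}\label{lem-onestep}
Let Assumptions~\ref{as-smooth}--\ref{as-lip} hold. Then, for all $k\ge0$,
\begin{align}
  \frac{\sigma_{k+1}-\sigma_k}{(p+1)!}
  &\le\Delta_k-\Delta_{k+1}+2L_p\rho_k^{p+1},\label{one0}\\
  \|g_{k+1}\|&\le\theta_1\sigma_kr_k^p+2L_p\rho_k^p,\label{one1}\\
  \beta_{k+1}&\le\theta_2\sigma_kr_k^{p-1}+2L_p\rho_k^{p-1}.\label{one2}
\end{align}
\end{lemma}

\begin{proof}
The difference $\Tbar(x_k,s)-\Tay(x_k,s)$ equals $(T_k-\nabla_x^p f(x_k))[s]^p/p!$,
whose $i$th derivative has norm at most $e_k\|s\|^{p-i}$. With \eqref{taylor}, this
gives
\[
  \|\nabla_x^i f(x_{k+1})-\nabla_s^i\Tbar(x_k,s_k)\|
  \le(L_pr_k+e_k)r_k^{p-i}\le2L_p\rho_k^{p+1-i},\qquad i=0,1,2.
\]
By \eqref{step0} and \eqref{update},
$\Tbar(x_k,s_k)\le f(x_k)-(\sigma_{k+1}-\sigma_k)/(p+1)!$, so the case $i=0$ yields
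\eqref{one0}. The case $i=1$ and \eqref{step1} yield \eqref{one1}. The case $i=2$
and \eqref{step2} yield \eqref{one2}, because
$|\lambda_{\min}(A)-\lambda_{\min}(B)|\le\|A-B\|$ for symmetric $A$ and $B$.
\end{proof}

Summing \eqref{one0} shows that all the quantities we need grow at most linearly
with $U_k$.

\begin{lemma}\label{lem-linear}
Let Assumptions~\ref{as-smooth}--\ref{as-lip} hold, and set
$\klin\eqdef\sigma_0+2(p+1)!\,L_p(1+\kappa_D)$. Then, for all $k\ge0$,
\begin{equation}\label{linear}
  \max\Big[\sigma_k,\ \Delta_k,\ e_k^{p+1},\ \sum_{j=0}^{k-1}\rho_j^{p+1}\Big]
  \le\klin U_k .
\end{equation}
\end{lemma}

\begin{proof}
Since $\rho_j^{p+1}\le r_j^{p+1}+e_j^{p+1}$, Lemma~\ref{lem-tensor} gives
$\Delta_0+\sum_{j=0}^{k-1}\rho_j^{p+1}\le(1+\kappa_D)U_k$. It also gives
$e_k^{p+1}\le\kappa_DU_k$, so the last two terms are bounded as claimed. For the
first two, we sum \eqref{one0} over iterations $0,\dots,k-1$:
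\[
  \sigma_k+(p+1)!\,\Delta_k
  \le\sigma_0+(p+1)!\Big(\Delta_0+2L_p\sum_{j=0}^{k-1}\rho_j^{p+1}\Big)
  \le\klin U_k .
\]
Both terms on the left are nonnegative, which completes the proof.
\end{proof}

We now come to the key estimate, which does not involve the algorithm. Outside a
ball whose radius is set by $f(x)-\flow$, the decrease of the Taylor model is at
most of order $\|s\|^p$, with a coefficient that involves no derivative of $f$ at
$x$.

\begin{lemma}\label{lem-decrease}
Let Assumptions~\ref{as-smooth}--\ref{as-bounded} hold. Set $\kdec\eqdef1+L_2$ if
$p=2$ and $\kdec\eqdef1+\kappa_p$ if $p\ge3$. If $\|s\|\ge t\ge1$ and
$f(x)-\flow\le t^{p+1}$, then
\begin{equation}\label{decrease}
  f(x)-\Tay(x,s)\le\kdec\,t\,\|s\|^p .
\end{equation}
\end{lemma}

\begin{proof}
Let $p\ge3$. By the Lagrange form of the remainder, there is a point $y$ between
$x$ and $x+s$ such that
\[
  f(x+s)-\Tay(x,s)=\frac{1}{p!}\big(\nabla_x^p f(y)-\nabla_x^p f(x)\big)[s]^p
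  \le\kappa_p\|s\|^p .
\]
As $f(x)-f(x+s)\le t^{p+1}\le t\|s\|^p$ and $t\ge1$, we obtain \eqref{decrease}.

Let $p=2$. Put $g=\nabla_x^1 f(x)$, $\lambda=t/\|s\|\le1$ and $d=\pm\lambda s$, with
the sign chosen so that $g^\intercal d\le0$. Then
\[
  g^\intercal d=-\lambda|g^\intercal s|\le\lambda^2g^\intercal s
  \qquad\text{and}\qquad
  \nabla_x^2 f(x)[d]^2=\lambda^2\nabla_x^2 f(x)[s]^2 .
\]
These two relations, \eqref{taylor} and $\|d\|=t$ give
\[
  \lambda^2\big(f(x)-T_{f,2}(x,s)\big)\le f(x)-T_{f,2}(x,d)
  \le f(x)-f(x+d)+L_2t^3\le(1+L_2)t^3 .
\]
Dividing by $\lambda^2$ proves \eqref{decrease}.
\end{proof}

The regularization term has order $\|s\|^{p+1}$, so it dominates
\eqref{decrease} for long steps, however small $\sigma_0$ is. This is enough to
bound $U_k$.

\begin{lemma}\label{lem-bounded}
Let Assumptions~\ref{as-smooth}--\ref{as-bounded} hold. Then, for all $k\ge0$,
\begin{equation}\label{sigmamax}
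  \klin U_k\le\sigma_{\max}\eqdef
  2\klin\kstep\Big(1+\Delta_0+\frac{2\klin}{\sigma_0}\Big),
\end{equation}
where $\kstep\eqdef1+\klin\max\big[1,(p+1)!(\kdec+1)/\sigma_0\big]^{p+1}$.
\end{lemma}

\begin{proof}
We first bound the growth of $U_k$ in one iteration. Let
$t=(\klin U_k)^{1/(p+1)}\ge1$. By \eqref{linear}, $\Delta_k\le t^{p+1}$ and
$e_k\le t$. If $r_k\ge t$, then $\sigma_k\ge\sigma_0$, \eqref{step0} and
Lemma~\ref{lem-decrease} give
\[
  \frac{\sigma_0\,r_k^{p+1}}{(p+1)!}\le f(x_k)-\Tbar(x_k,s_k)
  \le f(x_k)-\Tay(x_k,s_k)+e_kr_k^p\le(\kdec+1)\,t\,r_k^p .
\]
Thus $r_k\le t\max[1,(p+1)!(\kdec+1)/\sigma_0]$ in all cases, and so
\begin{equation}\label{growth}
  U_{k+1}=U_k+r_k^{p+1}\le\kstep U_k\qquad\text{for all }k\ge0.
\end{equation}

The bound \eqref{sigmamax} is clear for $k=0$. Fix $k\ge1$, and let $\ell$ be the
largest index in $\{0,\dots,k-1\}$ with $\sigma_\ell\le2\klin$. It exists because
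$\sigma_0\le\klin$. The update \eqref{update} can be written as
$\sigma_j(U_{j+1}-U_j)=\sigma_{j+1}-\sigma_j$. Summing it over $0\le j<\ell$, and
separately over $\ell<j<k$, we find
\begin{equation}\label{split}
  \sigma_0(U_\ell-U_0)\le\sigma_\ell\le2\klin
  \qquad\text{and}\qquad
  2\klin(U_k-U_{\ell+1})\le\sigma_k\le\klin U_k ,
\end{equation}
where the last inequality is \eqref{linear}. Combining \eqref{split} with
\eqref{growth} gives
\[
  U_k\le2U_{\ell+1}\le2\kstep U_\ell
  \le2\kstep\Big(U_0+\frac{2\klin}{\sigma_0}\Big),
\]
which is \eqref{sigmamax}, since $U_0=1+\Delta_0$.
\end{proof}

The constant $\sigma_{\max}$ is an affine function of $f(x_0)-\flow$. Its
coefficients depend only on $p$, $m$, $\sigma_0$, $L_p$, $\kappa_A$, $\kappa_C$
and, if $p\ge3$, $\kappa_p$. We can now prove the complexity theorem.

\begin{theorem}\label{main}
Let Assumptions~\ref{as-smooth}--\ref{as-bounded} hold. For every run of
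Algorithm~\ref{algo} and every $k\ge0$, there is an index $j\in\{1,\dots,k+1\}$ such
that
\begin{equation}\label{explicit}
  \|g_j\|\le\frac{2(\theta_1+2L_p)\,\sigma_{\max}}{(k+1)^{\frac{p}{p+1}}}
  \qquad\text{and}\qquad
  \beta_j\le\frac{2(\theta_2+2L_p)\,\sigma_{\max}}{(k+1)^{\frac{p-1}{p+1}}} .
\end{equation}
In particular, \eqref{rates} holds.
\end{theorem}

\begin{proof}
By \eqref{update}, \eqref{linear} and \eqref{sigmamax},
\[
  \sum_{i=0}^k\big(\sigma_ir_i^{p+1}+\rho_i^{p+1}\big)
  \le\sigma_{k+1}+\sum_{i=0}^k\rho_i^{p+1}\le2\sigma_{\max}.
\]
Hence, for some $i\in\{0,\dots,k\}$, both $\sigma_ir_i^{p+1}$ and $\rho_i^{p+1}$ are
at most $2\sigma_{\max}/(k+1)$. Let $q\in\{p,p-1\}$ and $\alpha=q/(p+1)$. We have
$\sigma_ir_i^q=\sigma_i^{1-\alpha}(\sigma_ir_i^{p+1})^\alpha$ and
$\max[1,\sigma_i]\le\sigma_{\max}$, so
\[
  \max\big[\sigma_ir_i^q,\ \rho_i^q\big]
  \le\sigma_{\max}^{1-\alpha}\Big(\frac{2\sigma_{\max}}{k+1}\Big)^{\alpha}
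  \le\frac{2\sigma_{\max}}{(k+1)^\alpha}.
\]
Substituting in \eqref{one1} and \eqref{one2} gives \eqref{explicit} with $j=i+1$.
\end{proof}

Since the two bounds hold at the same iterate, solving \eqref{explicit} for $k$
gives the iteration complexity of approximate second-order stationarity.

\begin{corollary}\label{cor}
Let Assumptions~\ref{as-smooth}--\ref{as-bounded} hold, and let
$\epsilon_1,\epsilon_2\in(0,1]$. Algorithm~\ref{algo} reaches an iterate with
$\|g_j\|\le\epsilon_1$ and $\lambda_{\min}(\nabla_x^2 f(x_j))\ge-\epsilon_2$ within
\[
  \mathcal{O}\Big(\max\big[\epsilon_1^{-(p+1)/p},\
  \epsilon_2^{-(p+1)/(p-1)}\big]\Big)
\]
iterations. For $p=2$, the bound is
$\mathcal{O}(\max[\epsilon_1^{-3/2},\epsilon_2^{-3}])$ and needs only
Assumptions~\ref{as-smooth}--\ref{as-lip}. For $p=3$, it is
$\mathcal{O}(\max[\epsilon_1^{-4/3},\epsilon_2^{-2}])$.
\end{corollary}

\section{Update Rules and Assumptions Covered}\label{sec-scope}

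The proof is now complete. This section records what follows from the limited use
it makes of each hypothesis.

\subsection{Tensor updates and step conditions}

Theorem~\ref{main} applies to every update rule that satisfies
Condition~\ref{cond}. Lazy, finite-difference, PSB and DFP rules of this kind are
proposed in \cite[Section~4]{CJW}. Moreover, Section~\ref{sec-analysis} uses the
tensors only through the cumulative bound \eqref{cumulative}, so any other rule
satisfying that bound for some $\kappa_D$ is covered too.

The curvature test \eqref{step2} is used only for \eqref{one2}. The gradient bound
in \eqref{explicit} therefore holds for steps that satisfy just \eqref{step0} and
\eqref{step1}. In the earlier analyses, this rate required either a uniform bound
on the negative curvature \cite{GJT23,GJT25} or the test \eqref{step2} \cite{CJW}.

\subsection{The bound on the $p$th derivative}

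Assumption~\ref{as-bounded} enters only through \eqref{growth}, and $U_k$ remains
bounded without it. Indeed, if $\sigma_k$ never exceeds $2\klin$, the first part of
\eqref{split} bounds $U_k$. Otherwise $\ell$ is the same for all large $k$, and the
second part gives $U_k\le2U_{\ell+1}$. So \eqref{explicit} holds under
Assumptions~\ref{as-smooth}--\ref{as-lip} alone, with $\sigma_{\max}$ replaced by
the finite number $\klin\sup_kU_k$, which depends on the run.

The role of Assumption~\ref{as-bounded} is to make this constant uniform, and for
that purpose it cannot simply be deleted. Take $p=3$, $n=1$, $x_0=0$,
$\sigma_0=15$, an exact $T_0$, and
\[
  f(x)=x^2(x-\tau)^2-\sin x,\qquad\tau>0 .
\]
For every $\tau$ we may take $\flow=-1$ and $L_3=25$, and we have $\Delta_0=1$,
$|g_0|=1$ and $\beta_0=0$. Here $T_{f,3}(0,s)=-s+\tau^2s^2-(2\tau-\frac16)s^3$. At
$s_0=2\tau$, we get $m_0(s_0)-m_0(0)=-2\tau^4+\mathcal{O}(\tau^3)$. The left-hand
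sides of \eqref{step1} and \eqref{step2} are $20\tau^3+\mathcal{O}(\tau^2)$ and
$22\tau^2+\mathcal{O}(\tau)$, while their right-hand sides are $20\theta_1\tau^3$
and $30\theta_2\tau^2$. The step is thus admissible for large $\tau$, but
$g_1=12\tau^3-\cos2\tau$ is unbounded as $\tau\to\infty$.

\section{Conclusions and Perspectives}\label{sec-conclusion}

We have proved the global rates of \texttt{ARp-approx} from Taylor's theorem and
elementary inequalities, under fewer hypotheses than in \cite{CJW}. The
simplification comes from bounding the step by the objective gap, which makes the
bound on the regularization parameter independent of both criticality measures.

We have not optimized the constants, and we do not claim that their dependence on
$L_p$, $\sigma_0$ or $m$ improves on \cite{CJW}. A sharper dependence on $m$ would
help in choosing the restart period. It would also be of interest to know whether
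Lemma~\ref{lem-decrease} can remove the curvature assumption from the stochastic
analysis of \cite{GJT25}.

\end{document}
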